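# A Weyl Law for the Number of Basis Functions in Least-Squares Monte Carlo with Compound Poisson Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ha and Bauer identify robust basis functions for least-squares Monte Carlo with the singular functions of a valuation operator. In a $d$-dimensional Gaussian framework with one payment date, their result shows that order $\Lambda^d$ functions give squared worst-case error $e^{-\Lambda}$. We prove that this order is lost once independent compound Poisson jumps with a fixed size distribution are added. If the jumps span $\mathbb R^d$, the minimal number of basis functions divided by $\Lambda^{3d/2}$ converges to an explicit multiple of the volume of the convex hull of the jump sizes and the origin. This holds for every such distribution, with an infinite limit for unbounded jumps. We also obtain exact asymptotics for the Merton model and the univariate Kou model. Finally, if the jumps are two-sided and have all moments, the polynomial basis proposed for non-Gaussian frameworks needs at least $\exp(c\Lambda^{1/4})$ functions for a single put.

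**Keywords:** risk management, least-squares Monte Carlo, basis functions, jump diffusion, singular values, Weyl law.

## 1 Introduction

An insurer that calculates capital by least-squares Monte Carlo (LSM) must choose its regressors before it knows all the portfolios it will value. Ha and Bauer (2019) turn this choice into an approximation problem for the *valuation operator* $L$, which maps a payoff to its value at the risk horizon. They call a basis *robust* if it minimizes the worst error over all payoffs of unit $L^2$ norm. For compact $L$, the left singular functions are robust. In Gaussian frameworks they are Hermite polynomials, and for other frameworks Ha and Bauer propose the polynomials of a Gaussian model with the same first two moments.

This paper asks how much of the Gaussian theory survives when the risk drivers jump. We consider a single payment date and a state that is the sum of a nondegenerate Gaussian part and an independent compound Poisson part. The jump intensity may change at the risk horizon, but the size distribution may not. Let $M(\Lambda)$ be the smallest number of basis functions, of any kind, with squared worst-case error at most $e^{-\Lambda}$. Table 1 shows its growth in dimension $d$.

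| Jump sizes | Order of $M(\Lambda)$ as $\Lambda\to\infty$ |
|---|---|
| No jumps (Ha and Bauer) | $\Lambda^d$ |
| Arbitrary, spanning $m\ge1$ dimensions | at least $\Lambda^{d+m/2}$ |
| Bounded, spanning $m\ge1$ dimensions | $\Lambda^{d+m/2}$ |
| Nondegenerate normal (Merton) | $\Lambda^{3d/2}(\log\Lambda)^{d/2}$ |
| Double exponential, $d=1$ (Kou) | $\Lambda^{5/2}$ |
| Positive and subexponential, $d=1$ | $M(\Lambda)=\infty$ for large $\Lambda$ |

Table 1: The minimal number of basis functions.

Our main result, Proposition 4.1, gives the exact limit of $M(\Lambda)/\Lambda^{3d/2}$ whenever the jumps span $\mathbb R^d$. It needs no density, moment or regularity assumption on the jump sizes. The limit involves the intensities only through the share of jumps expected before the risk horizon. Thus the Gaussian order fails however small and rare the jumps are, and no choice of basis restores it.

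The intuition is as follows. Valuation damps the squared norm of a payoff in two ways. Oscillation at frequency $\xi$ costs a factor $e^{-|\xi|^2}$, in suitable units. Each jump needed to reach the payoff costs a fixed factor, because that jump may arrive after the risk horizon. At accuracy $e^{-\Lambda}$, the basis must therefore resolve frequencies up to order $\sqrt\Lambda$ over distances of order $\Lambda$. Without jumps, the distances are only of order $\sqrt\Lambda$.

Our second result concerns the moment-based polynomial basis. If the jumps are two-sided and have all moments, its error for a fixed put on a jumping factor is at least $\exp(-C\log^4M)$, for any number of paths. In the bounded, Merton and Kou cases of Table 1, singular functions have an error that is exponentially small in a power of $M$, for all payoffs at once.

### Related Literature and Organization of the Paper

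Full singular value decompositions of conditional expectations are known for special families with polynomial singular functions (Eagleson, 1964; Makur and Zheng, 2016). These include Brownian motion and the Poisson process, each with geometric singular values, but not their sum. For general i.i.d. sums, Dembo et al. (2001) find the first nontrivial singular value. Johnson (2019) bounds the next one and gives a compactness criterion for Gaussian-smoothed sub-Gaussian summands. We are not aware of earlier singular value asymptotics for jump diffusions.

Counting eigenvalues by cutting space into cubes goes back to Weyl and Courant. For convolution and other integral operators, see Widom (1964), Landau (1965) and Birman and Solomyak (1977). The difficulties here are that jumps couple distant cubes and that the weights of the two $L^2$ spaces can be very irregular. Lemmas 3.1 and 3.3 deal with these.

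Polynomial approximation is known to be slow for weights with two exponential tails (Lubinsky, 2007; Bizeul and Klartag, 2025). Proposition 5.1 adapts the Poisson integral argument from Bernstein's approximation problem (Koosis, 1988) to valuation. Glasserman and Yu (2004) and Gerhold (2011) study the number of *paths* that a polynomial basis requires, whereas our bounds persist with infinitely many paths.

Section 2 sets up the framework, Section 3 develops the counting method, and Section 4 applies it. Section 5 treats polynomial bases, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Jump Framework

### 2.1 State Variables

Let $F$ be a probability measure on $\mathbb R^d\setminus\{0\}$, and define the compound Poisson laws:

$$\mu_a=\sum_{n\ge0}\pi_a(n)F^{*n},\qquad \pi_a(n)=e^{-a}a^n/n!.$$

The states at the risk horizon $\tau$ and at the payment date $T$ are:

$$Y_\tau=Z_1+J_1,\qquad Y_T=Y_\tau+Z_2+J_2. \tag{1}$$

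The four variables $Z_1,Z_2,J_1,J_2$ are independent. We have $Z_i\sim N(0,\Sigma_i)$ with $\Sigma_i$ positive definite, $J_1\sim\mu_\alpha$ and $J_2\sim\mu_{\beta-\alpha}$, where $0<\alpha<\beta$. The first step is taken under the physical measure and the second under the pricing measure. Invertible affine changes of either state affect nothing below, so drifts are omitted.

Let $K$ be the closed convex hull of $\{0\}\cup\operatorname{supp}F$. We write $m\ge1$ for its dimension, $|K|$ for its volume, and $|y|_K=\inf\{t>0:y\in tK\}$. We also set $\ell=\log(\beta/\alpha)$, and $v_d$ is the volume of the unit ball.

### 2.2 The Number of Basis Functions

The valuation operator $Lx(y)=\mathbb E[x(Y_T)\mid Y_\tau=y]$ acts between the $L^2$ spaces of the two states. Let $\Pi_{\mathcal E}$ be the orthogonal projection onto a subspace $\mathcal E$.

**Definition 2.1.** $M(\Lambda)=\min\{\dim\mathcal E:\|L-\Pi_{\mathcal E}L\|^2\le e^{-\Lambda}\}$, *with $M(\Lambda)=\infty$ if no finite-dimensional space qualifies.*

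This is the robustness criterion of Ha and Bauer (2019, Def. 4.1). By the spectral theorem, $M(\Lambda)$ is the rank of the spectral projection of $L^*L$ on $(e^{-\Lambda},\infty)$. For compact $L$ it counts the singular values with $\omega_k^2>e^{-\Lambda}$. We use two consequences:

- If $\|Lx\|^2>e^{-\Lambda}\|x\|^2$ for all nonzero $x$ in a space of dimension $n$, then $M(\Lambda)\ge n$.
- If $\|Lx\|^2\le e^{-\Lambda}\|x\|^2$ on a closed subspace of codimension $n$, then $M(\Lambda)\le n$.

Without jumps, the squared singular values are the products $\prod_i\lambda_i^{k_i}$, $k\in\mathbb N_0^d$, for certain $\lambda_i\in(0,1)$ (Ha and Bauer, 2019, Prop. 4.3). Hence:

$$M(\Lambda)\sim\frac{\Lambda^d}{d!\prod_i\log(1/\lambda_i)}. \tag{2}$$

## 3 Counting Singular Values

In this section and in the Appendix, we change coordinates so that $\Sigma_2=I$. Let $g_S$ be the $N(0,S)$ density, and put:

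$$\Sigma=\Sigma_1+I,\qquad p_a=\mu_a*g_{\Sigma_1},\qquad r_a=\mu_a*g_\Sigma,\qquad Gx=x*g_I.$$

Thus $L$ maps $L^2(r_\beta)$ to $L^2(p_\alpha)$. We write $\|\cdot\|_w$ for the norm in $L^2(w\,dy)$ and $\|\cdot\|_2$ for the unweighted norm. For $a\le\beta$ we have $\mu_a\le e^\beta\mu_\beta$, so:

$$\|Gx\|_{p_a}\le\|x\|_{r_a}\le e^{\beta/2}\|x\|_{r_\beta}.$$

Constants $c,C>0$ may change from line to line. They depend only on the framework and on auxiliary quantities that are held fixed.

### 3.1 Removing the Late Jumps

The jumps after the risk horizon can be removed from the operator, at the price of an arbitrarily small change in the early intensity.

**Lemma 3.1.**

1. *If $0<a<\alpha$, there is a bounded operator $\mathcal U:L^2(p_\alpha)\to L^2(p_a)$ with $\mathcal UL=G$. If $F$ has all moments, $\mathcal U$ maps polynomials of degree at most $k$ to polynomials of degree at most $k$.*
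2. *If $\alpha<a<\beta$, then $\|Lx\|_{p_\alpha}\le C\|Gx\|_{p_a}$.*

### 3.2 Localization

At accuracy $e^{-\Lambda}$, the Gaussian kernel has range of order $\sqrt\Lambda$. Put $b=A\sqrt\Lambda$ and $h=R\sqrt\Lambda$, and tile $\mathbb R^d$ by cubes $Q$ of side $h$ with centers in $h\mathbb Z^d$. Let $2Q$ and $3Q$ be the closed concentric cubes of sides $2h$ and $3h$. Define:

$$\overline u_Q=\max\Big\{0,\log\frac{\sup_Qr_\beta}{\inf_Qp_a}\Big\},\qquad \underline u_Q=\log\frac{\inf_Qr_\beta}{\mu_a(2Q)}\in(-\infty,\infty].$$

We count Dirichlet and periodic frequencies by:

$$N_D(s,E)=\#\{k\in\{1,2,\dots\}^d:|\pi k/s|^2\le E\},\qquad N_P(s,E)=\#\{k\in\mathbb Z^d:|2\pi k/s|^2\le E\}.$$

For $s\le C\sqrt\Lambda$ and $E\le C\Lambda$, both counts equal:

$$v_d(2\pi)^{-d}s^dE_+^{d/2}+O(\Lambda^{d-1}). \tag{3}$$

**Lemma 3.2.** *There is $A\ge2$, depending only on $\Sigma_1$, such that the following hold for each fixed $R\ge4A$, a suitable constant $C_0$, and all large $\Lambda$.*

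1. *If $0<a<\alpha$, then $M(\Lambda)\ge\sum_QN_D(h-2b,\ \Lambda-\overline u_Q-C_0)$.*
2. *If $\alpha<a<\beta$, put $E_Q=\Lambda-\underline u_Q+C_0$. Then:*

$$M(\Lambda)\le\sum_{Q:\,E_Q\ge0}N_P\big(h+b+\max\{b,\sqrt{E_Q}\},\ E_Q\big).$$

### 3.3 Phase-Space Bounds

For the rest of this section, assume $m=d$ and let $\mathcal C=\bigcup_{t>0}t\operatorname{int}K$. This is an open convex cone whose closure carries every $\mu_a$.

The two bounds in Lemma 3.2 agree to first order on cubes where the log-densities vary by $o(\Lambda)$. Call $Q$ *regular for $r_a$* if $\log r_a$ varies by at most $\Lambda^{3/4}$ on $3Q$. Since $F$ is arbitrary, some cubes may fail to be regular, but most do not.

**Lemma 3.3.** *Let $0<a\le\beta$.*

1. *As $D\to\infty$, uniformly for $y$ in compact subsets of $\mathcal C$:*

$$\log r_a(Dy)\ge-(|y|_K+o(1))D\log D,\qquad \log\frac{r_\beta(Dy)}{r_a(Dy)}\le\Big(|y|_K\log\frac\beta a+o(1)\Big)D.$$

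2. *Let $\Lambda\le D\le\Lambda^2$, and let $\mathcal B\subset\mathcal C$ be a fixed finite union of closed boxes. All but $o((D/h)^d)$ of the cubes centered in $D\mathcal B$ are regular for $r_a$.*
3. *On a cube that is regular for $r_a$, we have $p_a\ge e^{-C\Lambda^{3/4}}r_a$.*

For a continuous function $\psi\ge0$ on $\mathcal C\setminus\{0\}$, define the phase-space volume:

$$I(\psi)=\frac{v_d}{(2\pi)^d}\int_{\mathcal C}(1-\psi(y))_+^{d/2}\,dy.$$

**Proposition 3.1.** *Let $D=D(\Lambda)\in[\Lambda,\Lambda^2]$. The $o(1)$ terms below are required to be locally uniform in $y\in\mathcal C\setminus\{0\}$.*

1. *Suppose $0<a<\alpha$ and $\log(r_\beta/r_a)(Dy)\le\Lambda(\psi(y)+o(1))$. Then:*

$$\liminf_{\Lambda\to\infty}\frac{M(\Lambda)}{D^d\Lambda^{d/2}}\ge I(\psi).$$

2. *Suppose $\alpha<a<\beta$ and $\mu_a\le e^{-V}\mu_\beta$, where $V:\mathbb R^d\to[-\beta,\infty]$ satisfies:*

$$V(Dy)\ge\Lambda(\psi(y)-o(1)),\qquad \lim_{\rho\to\infty}\liminf_{\Lambda\to\infty}\inf_{|j|\ge\rho D}\frac{V(j)}\Lambda=\infty.$$

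*Then:*

$$\limsup_{\Lambda\to\infty}\frac{M(\Lambda)}{D^d\Lambda^{d/2}}\le I(\psi).$$

## 4 The Minimal Number of Basis Functions

### 4.1 Arbitrary Jump Distributions

We return to a general $\Sigma_2$ and set:

$$\kappa_d=\frac{d!}{(4\pi)^{d/2}\,\Gamma(1+3d/2)}.$$

**Proposition 4.1.** *In framework (1), suppose that the support of $F$ spans $\mathbb R^d$. Then:*

$$\lim_{\Lambda\to\infty}\frac{M(\Lambda)}{\Lambda^{3d/2}}=\frac{\kappa_d\,|K|}{\ell^d\sqrt{\det\Sigma_2}}. \tag{4}$$

*The limit is positive. It is finite exactly when $F$ has bounded support.*

For example, take Brownian motion with volatility $\sigma$ plus a Poisson process of constant intensity with jumps of size $z$. Since $\kappa_1=2/(3\pi)$:

$$M(\Lambda)\sim\frac{2|z|}{3\pi\sigma\sqrt{T-\tau}\,\log(T/\tau)}\,\Lambda^{3/2}.$$

The intensity does not appear. The singular values are $\exp(-(c+o(1))k^{2/3})$, although each of the two processes alone has geometric singular values.

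Often only some risk drivers jump. Each dimension spanned by the jumps then costs half a power of $\Lambda$.

**Corollary 4.1.** *In framework (1), $M(\Lambda)\ge c\Lambda^{d+m/2}$ for every $F$ and all large $\Lambda$. If $F$ has bounded support, then also $M(\Lambda)\le C\Lambda^{d+m/2}$.*

### 4.2 Unbounded Jumps

For unbounded jumps, the tail of $F$ matters. We give the exact asymptotics for the models of Merton (1976) and Kou (2002).

**Proposition 4.2.**

1. *If $F=N(\nu,S)$ with $S$ positive definite, then:*

$$M(\Lambda)\sim\frac{\kappa_dv_d}{\ell^d}\sqrt{\frac{\det S}{\det\Sigma_2}}\;\Lambda^{3d/2}(2\log\Lambda)^{d/2}.$$

2. *Let $d=1$, and let $F$ have density $q_\pm\eta_\pm e^{-\eta_\pm|z|}$ on $\pm z>0$, where $q_\pm,\eta_\pm>0$ and $q_++q_-=1$. Then:*

$$M(\Lambda)\sim\frac{2}{15\pi\sqrt{\Sigma_2}\,(\sqrt\beta-\sqrt\alpha)^2}\Big(\frac1{q_+\eta_+}+\frac1{q_-\eta_-}\Big)\Lambda^{5/2}.$$

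With heavy tails, such as Pareto or lognormal claims, the worst-case error does not converge to zero at all. This is a direct consequence of the principle of a single big jump.

**Proposition 4.3.** *If $d=1$ and $F$ is a subexponential law on $(0,\infty)$, then $\|L-\Pi_{\mathcal E}L\|^2\ge\alpha/\beta$ for every finite-dimensional $\mathcal E$.*

## 5 Application

### 5.1 Polynomial Basis Functions

Algorithm 4.1 of Ha and Bauer (2019) selects $M$ products of Hermite polynomials in linearly transformed states, in decreasing order of their Gaussian singular values. The selected multi-indices form a downward closed set. The fitted capital is therefore a polynomial of total degree below $M$, whatever paths are simulated.

We call the jumps *two-sided* if $0$ lies in the relative interior of $K$. When $m=1$, this means that jumps occur in both directions.

**Proposition 5.1.** *In framework (1), suppose that $F$ is two-sided and has all moments. Let $x(y)=(e^{t_0}-e^{\gamma'y})_+$, where $t_0\in\mathbb R$ and $\gamma$ is not orthogonal to $K$. There is $C$ such that, for every $k\ge2$ and every polynomial $P$ of total degree at most $k$:*

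$$\|Lx-P\|_{p_\alpha}\ge\exp(-C\log^4k).$$

To reach squared error $e^{-\Lambda}$ for this one put, the algorithm thus needs $M\ge\exp(c\Lambda^{1/4})$. For bounded jumps, and in the two models of Proposition 4.2, a number of singular functions polynomial in $\Lambda$ reaches this error for every payoff of unit norm.

### 5.2 A Variable Annuity Framework with Fund Jumps

The Gaussian example of Ha and Bauer (2019, Sec. 5.2) has three states: the log-fund, the short rate and the force of mortality. The conditional mean of $Y_T$ is $HY_\tau$ plus a constant, where $H$ is invertible and fixes the log-fund direction. Add independent compound Poisson jumps to the log-fund. After applying $H^{-1}$ to the terminal state, we obtain (1) with $d=3$ and $m=1$.

The minimal number of basis functions rises from order $\Lambda^3$ to at least order $\Lambda^{7/2}$, and this order is attained for bounded jumps. If the jumps are bounded and go in both directions, the moment-based basis needs at least $\exp(c\Lambda^{1/4})$ functions for the undiscounted value of a put on the fund.

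## 6 Conclusion

Within framework (1), no jump distribution preserves the Gaussian order $\Lambda^d$. Formula (4) gives the exact cost of bounded jumps that span the state space. For two-sided bounded, Merton and Kou jumps, the moment-based polynomial basis falls short of the singular functions by more than any power of $\Lambda$.

These statements are asymptotic with fixed parameters. They do not say at which accuracy rare jumps begin to matter, and we do not claim that the exponent four in Proposition 5.1 is optimal. Infinite jump activity, several payment dates, and a change of the jump size distribution at the risk horizon are not covered.

# Appendix

## A Proofs and Technical Material

**Proof of Lemma 3.1.** Let $\mathcal Fu(y)=\int u(y+z)F(dz)$. For $0<a_1<a_2$, the binomial theorem gives:

$$\pi_{a_1}(n)\le e^{a_2-a_1}\,k!\,(a_2-a_1)^{-k}\,\pi_{a_2}(n+k).$$

Hence $p_{a_1}*F^{*k}\le C^{k+1}k!\,p_{a_2}$. By Jensen's inequality, $\mathcal F^k:L^2(p_{a_2})\to L^2(p_{a_1})$ has norm at most $C^{k+1}\sqrt{k!}$. So for every real $t$, the series:

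$$\mathcal J_t=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\mathcal F^k$$

converges absolutely in this operator norm.

With $t=\beta-\alpha$ we have $L=\mathcal J_tG$, which proves part 2. For part 1, put $\mathcal U=\mathcal J_{-t}$ and fix $a_2\in(\alpha,\beta)$. Multiplying the two series shows that $\mathcal J_{-t}\mathcal J_t$ is the inclusion of $L^2(p_{a_2})$ in $L^2(p_a)$. Since $Gx\in L^2(p_{a_2})$, we get $\mathcal UL=G$. If $F$ has all moments, $\mathcal F$ preserves the finite-dimensional space of polynomials of degree at most $k$, and so does $\mathcal U$. □

**Proof of Lemma 3.2.** Let $G_>$ be convolution with $g_I(u)\mathbf 1\{|u|_\infty\ge b\}$. This kernel has mass at most $2de^{-b^2/2}\le2de^{-2\Lambda}$. The inequalities of Young and Cauchy–Schwarz give:

$$\|G_>x\|_2\le2de^{-2\Lambda}\|x\|_2,\qquad \|G_>x\|_{p_a}\le Ce^{-\Lambda}\|x\|_{r_\beta}. \tag{5}$$

Let $Q^\pm$ be the cubes concentric with $Q$ of side $h\pm2b$.

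*Part 1.* Put $E_Q=\Lambda-\overline u_Q-C_0\le\Lambda$. Consider finite sums $x=\sum x_Q$, where $x_Q$ is a combination of Dirichlet eigenfunctions of $Q^-$ with eigenvalues at most $E_Q$, extended by zero. Then $\|\nabla x_Q\|_2^2\le E_Q\|x_Q\|_2^2$. With the unitary Fourier transform, Jensen's inequality yields:

$$\|Gx_Q\|_2^2=\int e^{-|\xi|^2}|\hat x_Q(\xi)|^2d\xi\ge e^{-E_Q}\|x_Q\|_2^2.$$

Outside $Q$ we have $Gx_Q=G_>x_Q$. So (5) gives $\|\mathbf 1_QGx_Q\|_2\ge\frac12e^{-E_Q/2}\|x_Q\|_2$ for large $\Lambda$. The function $\tilde Gx=\sum\mathbf 1_QGx_Q$ therefore satisfies:

$$\|\tilde Gx\|_{p_a}^2\ge\tfrac14\sum_Qe^{-\overline u_Q-E_Q}\|x_Q\|_{r_\beta}^2=\tfrac14e^{C_0-\Lambda}\|x\|_{r_\beta}^2.$$

Moreover, $|Gx-\tilde Gx|\le G_>|x|$. By (5) and Lemma 3.1, $\|Lx\|^2>e^{-\Lambda}\|x\|^2$ for all such nonzero $x$, provided $C_0$ is large. Counting dimensions proves part 1.

*Part 2.* We first truncate the output weight. Let $p_a^b=\mu_a*(g_{\Sigma_1}\mathbf 1\{|u|_\infty\le b\})$. By Cauchy–Schwarz:

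$$Gx(j+u)^2\le w(u)\int x(j+v)^2g_\Sigma(v)\,dv,\qquad w(u)=\int\frac{g_I(v-u)^2}{g_\Sigma(v)}dv=Ce^{u'(2\Sigma_1+I)^{-1}u}.$$

Since $(2\Sigma_1+I)^{-1}\prec\frac12\Sigma_1^{-1}$, the product $wg_{\Sigma_1}$ is a multiple of a Gaussian density. Integrating against $\mu_a(dj)\,g_{\Sigma_1}(u)\,du$ over $|u|_\infty>b$ gives:

$$\int(Gx)^2(p_a-p_a^b)\le Ce^{-cb^2}\|x\|_{r_a}^2.$$

Fix $A\ge2$ with $cA^2\ge2$. Now let $x_Q=\mathbf 1_Qx$ and $\tilde Gx=\sum\mathbf 1_{Q^+}Gx_Q$. Again $|Gx-\tilde Gx|\le G_>|x|$, so:

$$\|Gx\|_{p_a}\le\|\tilde Gx\|_{p_a^b}+Ce^{-\Lambda}\|x\|_{r_\beta}. \tag{6}$$

For a cube with $E_Q\ge0$, set $b'=\max\{b,\sqrt{E_Q}\}$ and $s=h+b+b'$. Require $x_Q$ to be orthogonal in $L^2(dy)$ to $e^{i\xi'y}$ for all $\xi\in(2\pi/s)\mathbb Z^d$ with $|\xi|^2\le E_Q$. These are $N_P(s,E_Q)$ real linear conditions.

The periodization $\sum_{k\in\mathbb Z^d}Gx_Q(\cdot+sk)$ is a convolution on the torus of side $s$, with multiplier $e^{-|\xi|^2/2}$. Its norm there is thus at most $e^{-E_Q/2}\|x_Q\|_2$. The cube $Q^+$ fits in one period. On it, the terms with $k\ne0$ involve the kernel only at $|u|_\infty\ge b'$. By Young's inequality on the torus, they contribute at most $2de^{-b'^2/2}\|x_Q\|_2$. Hence:

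$$\|\mathbf 1_{Q^+}Gx_Q\|_2\le(2d+1)e^{-E_Q/2}\|x_Q\|_2.$$

For $E_Q<0$, this holds with no conditions on $x_Q$.

Each point lies in at most $2^d$ of the cubes $Q^+$. Also, $p_a^b\le C\mu_a(2Q)$ on $Q^+$, because $4b\le h$. Omitting cubes with $\mu_a(2Q)=0$, we obtain:

$$\|\tilde Gx\|_{p_a^b}^2\le C\sum_Qe^{-\underline u_Q-E_Q}\|x_Q\|_{r_\beta}^2\le Ce^{-\Lambda-C_0}\|x\|_{r_\beta}^2.$$

For large $C_0$, (6) and Lemma 3.1 give $\|Lx\|^2\le e^{-\Lambda}\|x\|^2$ whenever $x$ meets all the conditions. □

The next lemma bounds the cost of moving the state by adding jumps. It does not require $m=d$.

**Lemma A.1.** *Let $g$ be a nondegenerate centered Gaussian density, $f_n=g*F^{*n}$, and $a>0$. Let $\mathcal P$ be the convex hull of $0$ and finitely many points in the relative interior of $K$. There is $C$ such that, for all integers $k\ge1$ and $n\ge0$, all $v\in k\mathcal P$, and all $y\in\mathbb R^d$:*

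$$\sum_{i=0}^kf_{n+i}(y+v)\ge e^{-Ck}f_n(y), \tag{7}$$

$$(\mu_a*g)(y+v)\ge e^{-k\log k-Ck}g(y). \tag{8}$$

**Proof.** Consider the probability measures with bounded support that are dominated by a multiple of $F+\delta_0$. Their means form a convex subset of $K$ that contains $0$. This set is dense in $K$, as we see by conditioning $F$ on small balls. It therefore contains the relative interior of $K$.

Mixing the measures for the vertices of $\mathcal P$ gives a probability measure $F_1\le C(F+\delta_0)$ with mean $v/k$ and variance at most $C$, uniformly in $v$ and $k$. Let $X\sim F_1^{*k}$, so that $\mathbb EX=v$ and $\mathbb E|X-v|^2\le Ck$. Since $\log g$ is quadratic, Jensen's inequality gives:

$$(g*F_1^{*k})(y+v)=\mathbb E\,g(y+v-X)\ge e^{-Ck}g(y).$$

Now use $F_1^{*k}\le(2C)^k\sum_{i\le k}F^{*i}$ and convolve with $F^{*n}$ to obtain (7). Inequality (8) follows from the case $n=0$, because $\pi_a(i)\ge e^{-k\log k-Ck}$ for $i\le k$. □

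**Proof of Lemma 3.3.** We use Lemma A.1 with $g=g_\Sigma$.

*Part 1.* If $y_0\in\mathcal C$ and $t>|y_0|_K$, then $y_0/t\in\operatorname{int}K$. So a neighborhood of $y_0$ lies in $t\mathcal P$ for some polytope as in Lemma A.1. For $y$ in this neighborhood, (8) with $k=\lceil tD\rceil$ gives $\log r_a(Dy)\ge-tD\log D-CD$. The function $|\cdot|_K$ is convex and finite on $\mathcal C$, hence continuous there. A finite covering proves the first claim.

Next, for $t$ in compact subsets of $(0,\infty)$:

$$\sum_{n>tD}\pi_a(n)f_n\le C\sum_{n>tD}\pi_a(n)\le e^{-(t-o(1))D\log D}.$$

Consequently, for each $\delta>0$ and all large $D$, uniformly on compact subsets of $\mathcal C$:

$$\sum_{n\le(|y|_K+\delta)D}\pi_a(n)f_n(Dy)\ge\tfrac12r_a(Dy). \tag{9}$$

Apply (9) with $\beta$ in place of $a$, and use $\pi_a(n)\ge(a/\beta)^n\pi_\beta(n)$. This proves the second claim.

*Part 2.* It suffices to treat one box $\mathcal B$. Let $\mathcal K\subset\mathcal C$ be a compact neighborhood of it, fix a polytope $\mathcal P$ with nonempty interior, and write $\phi=\log r_a$. For $n\le CD$ and $i\le k\le D$, we have $\pi_a(n)\le(CD)^k\pi_a(n+i)$. Multiply (7) by $\pi_a(n)$, sum over $n\le CD$, and use (9). This yields:

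$$\phi(w)\le\phi(w+v)+Ck\log D\qquad(w\in D\mathcal K,\ v\in k\mathcal P,\ 1\le k\le D). \tag{10}$$

Choose $\zeta\in\mathbb Z^d\setminus\{0\}$ and $t>0$ with $\zeta+[-\frac32,\frac32]^d\subset t\mathcal P$. Let $Q$ have center $w\in D\mathcal B$, and let $y\in3Q$. Both $y-(w-h\zeta)$ and $(w+h\zeta)-y$ lie in $\lceil th\rceil\mathcal P$. Since $h=o(D)$, we may apply (10) to both steps:

$$\sup_{3Q}\phi-\inf_{3Q}\phi\le\phi(w+h\zeta)-\phi(w-h\zeta)+Ch\log D.$$

Sum over the centers $w\in D\mathcal B$. The differences telescope along the progressions $w+h\zeta\mathbb Z$ and leave $O((D/h)^{d-1})$ terms. Each of these is $O(D\log D)$ by part 1. The sum of the oscillations is thus at most $C(D/h)^dh\log D$. So at most $C(D/h)^d\Lambda^{-1/4}\log\Lambda$ of them exceed $\Lambda^{3/4}$.

*Part 3.* For $y\in Q$, consider the probability measure $\varrho(dj)=g_\Sigma(y-j)\mu_a(dj)/r_a(y)$. Put $\theta=\Lambda^{3/8}$ and $v=\pm\theta\Sigma e_i$, where $e_i$ is a coordinate vector. Then $y+v\in3Q$, and:

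$$\int e^{\pm\theta(j-y)_i}\varrho(dj)=\frac{r_a(y+v)}{r_a(y)}e^{\theta^2\Sigma_{ii}/2}\le e^{C\theta^2}.$$

By Markov's inequality, $\varrho$ gives mass at least $1/2$ to $\{|j-y|\le C\theta\}$ for a larger $C$. Therefore:

$$\frac{p_a(y)}{r_a(y)}=\int\frac{g_{\Sigma_1}(y-j)}{g_\Sigma(y-j)}\varrho(dj)\ge e^{-C\theta^2}.\qquad\square$$

**Proof of Proposition 3.1.** Fix $R\ge4A$. Below, $\mathcal B$ is a finite union of closed boxes in $\mathcal C\setminus\{0\}$.

*Part 1.* Let $Q$ have center $Dy\in D\mathcal B$ and be regular for both $r_a$ and $r_\beta$. Part 3 of Lemma 3.3 gives $\overline u_Q\le\Lambda(\psi(y)+o(1))$. By (3), this cube contributes to the lower bound in Lemma 3.2 at least:

$$v_d(2\pi)^{-d}(h-2b)^d\Lambda^{d/2}\big[(1-\psi(y))_+^{d/2}-o(1)\big].$$

Only $o((D/h)^d)$ cubes centered in $D\mathcal B$ are excluded. The contributions form a Riemann sum with mesh $h/D\to0$, so:

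$$\liminf\frac{M(\Lambda)}{D^d\Lambda^{d/2}}\ge\Big(1-\frac{2A}R\Big)^d\frac{v_d}{(2\pi)^d}\int_{\mathcal B}(1-\psi)_+^{d/2}.$$

Let $\mathcal B$ exhaust $\mathcal C\setminus\{0\}$, and let $R\to\infty$.

*Part 2.* On every cube $Q$ we have $r_\beta\ge e^{-C_R\Lambda}\mu_\beta(2Q)$, with a constant that depends on $R$. Hence:

$$\underline u_Q\ge\inf_{2Q}V-C_R\Lambda. \tag{11}$$

By (11) and $V\ge-\beta$, each cube contributes $O(\Lambda^d)$ to the upper bound in Lemma 3.2. By (11) and the second assumption on $V$, there is $\rho=\rho(R)$ such that cubes centered outside the ball of radius $\rho D$ contribute nothing for large $\Lambda$. Cubes for which $2Q$ misses $\overline{\mathcal C}$ also contribute nothing, since $\mu_a(2Q)=0$.

The boundary of $\mathcal C$ has measure zero. Given $\eta>0$, we can thus choose $\mathcal B$ to cover $\overline{\mathcal C}\cap\{|y|\le\rho\}$ up to volume $\eta$. At most $(\eta+o(1))(D/h)^d$ contributing cubes are centered outside $D\mathcal B$ or fail to be regular for $r_\beta$. Together they contribute at most $C_R(\eta+o(1))D^d\Lambda^{d/2}$.

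For any remaining cube, with center $Dy$, regularity gives:

$$\mu_\beta(2Q)\le2\int_{3Q}r_\beta\le2(3h)^de^{\Lambda^{3/4}}\inf_Qr_\beta.$$

So $\underline u_Q\ge\inf_{2Q}V-o(\Lambda)\ge\Lambda(\psi(y)-o(1))$. In particular $E_Q\le2\Lambda\le b^2$, and the period in Lemma 3.2 is $h+2b$. Summing (3) over these cubes yields:

$$\limsup\frac{M(\Lambda)}{D^d\Lambda^{d/2}}\le\Big(1+\frac{2A}R\Big)^dI(\psi)+C_R\eta.$$

Let $\eta\to0$ and then $R\to\infty$. □

**Proof of Proposition 4.1.** Take $D=\Lambda$ and $\psi_a(y)=\log(\beta/a)|y|_K$. The set $\{y\in\mathcal C:|y|_K\le t\}$ has volume $t^d|K|$. Integrating over level sets gives:

$$I(\psi_a)=\frac{v_d}{(2\pi)^d}\,\frac{|K|}{\log^d(\beta/a)}\int_0^1(1-u^{2/d})^d\,du=\frac{\kappa_d|K|}{\log^d(\beta/a)}. \tag{12}$$

This also holds if $|K|=\infty$, which is the case exactly when $K$ is unbounded. For $a<\alpha$, part 1 of Lemma 3.3 verifies the hypothesis of part 1 of Proposition 3.1. Letting $a\uparrow\alpha$ gives the lower bound.

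Now let $K$ be bounded and $\alpha<a<\beta$. The measure $F^{*n}$ is carried by $\{|j|_K\le n\}$, and $\pi_a(n)\le e^\beta(a/\beta)^n\pi_\beta(n)$. So $\mu_a\le e^{-V}\mu_\beta$ with:

$$V(j)=\log(\beta/a)|j|_K-\beta. \tag{13}$$

Since $|j|_K\ge c|j|$, part 2 of Proposition 3.1 applies. Let $a\downarrow\alpha$. Undoing the normalization $\Sigma_2=I$ divides $|K|$ by $\sqrt{\det\Sigma_2}$. □

**Proof of Corollary 4.1.** For the upper bound, fix $R$ and $a\in(\alpha,\beta)$. Lemma 3.2, (11) and (13) do not use $m=d$. They show that a cube contributes only if $2Q$ meets $C\Lambda K$. There are $O(\Lambda^{m/2})$ such cubes, and each contributes $O(\Lambda^d)$.

For the lower bound, we may assume $m<d$. Choose $c_1I\prec\Sigma_1$ and $c_2I\succ\Sigma$. Write $Z_1$ as a sum of independent Gaussian vectors, the first being $Z_0\sim N(0,c_1I)$. Let $Z_3\sim N(0,c_2I-\Sigma)$ be independent of everything else. Then:

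$$Z_0+J_1\ \to\ Y_\tau\ \to\ Y_T\ \to\ Y_T+Z_3$$

is a Markov chain. The valuation operator of its two endpoints is $L$ composed on both sides with contractions, so it needs at most $M(\Lambda)$ basis functions.

The endpoints have the form (1) with scalar covariance matrices. Their operator is therefore a tensor product $L_1\otimes L_2$, where $L_1$ belongs to a jump framework on $\operatorname{span}K$ and $L_2$ to a Gaussian framework on the orthogonal complement. The spectral description of $M$, Proposition 4.1 and (2) give:

$$M(\Lambda)\ge M_{L_1}(\Lambda/2)\,M_{L_2}(\Lambda/2)\ge c\Lambda^{3m/2}\Lambda^{d-m}.\qquad\square$$

**Proof of Proposition 4.2.** In both models $\mathcal C=\mathbb R^d$. For $a<\beta$, let $V_a=\log(d\mu_\beta/d\mu_a)\ge-\beta$. It suffices to find $D$ and $\psi_a$ such that $V_a(Dy)/\Lambda\to\psi_a(y)$ locally uniformly for $y\ne0$, and to check the growth condition in part 2 of Proposition 3.1.

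Indeed, part 2 then applies directly. For part 1, Lemma 3.3 gives $r_\beta(Dy)\ge e^{-CD\log D}$ on compact sets. The region $|j-Dy|>D^{2/3}$ contributes at most $Ce^{-cD^{4/3}}$ to $r_\beta(Dy)=\int g_\Sigma(Dy-j)\mu_\beta(dj)$. Hence, for large $D$:

$$\log\frac{r_\beta(Dy)}{r_a(Dy)}\le\log2+\sup_{|j-Dy|\le D^{2/3}}V_a(j)=\Lambda(\psi_a(y)+o(1)).$$

We then let $a\to\alpha$ from each side.

*Part 1.* Let $\rho=|j|_S=(j'S^{-1}j)^{1/2}$. For $j\ne0$, the density of $\mu_a$ is $\sum_{n\ge1}w_a(n)$ times a factor independent of $a$, where:

$$w_a(n)=\pi_a(n)\,n^{-d/2}\exp\Big(-\frac{\rho^2}{2n}-\frac n2|\nu|_S^2\Big).$$

Put $n_*=\rho/\sqrt{2\log\rho}$. For $n=tn_*$ with $\frac13\le t\le3$, Stirling's formula gives, as $\rho\to\infty$:

$$\log w_a(n)=-(t+1/t+o(1))\,n_*\log\rho.$$

The terms with $t<\frac13$ sum to at most $e^{-3n_*\log\rho}$. Those with $t>3$ sum to at most $e^{-(3-o(1))n_*\log\rho}$, by the Poisson tail bound. So for each $\delta>0$, the terms with $|t-1|\le\delta$ carry all but a vanishing fraction of the sum. The same holds with $\beta$ in place of $a$. Since $w_\beta(n)/w_a(n)=e^{a-\beta}(\beta/a)^n$:

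$$V_a(j)\sim\log(\beta/a)\,\frac{|j|_S}{\sqrt{2\log|j|}},\qquad|j|\to\infty.$$

All conditions hold with $D=\Lambda\sqrt{2\log\Lambda}$ and $\psi_a=\log(\beta/a)|\cdot|_S$. We obtain $I(\psi_a)$ from (12), with $|K|$ replaced by $v_d\sqrt{\det S}$.

*Part 2.* Write $(q,\eta)=(q_+,\eta_+)$, and let $I_1$ be the modified Bessel function. Under $\mu_a$, the sum of the upward jumps has, on $t>0$, the density:

$$u(t)=e^{-aq-\eta t}\sqrt{aq\eta/t}\;I_1(2\sqrt{aq\eta t}).$$

Thus $u(t)\le Ce^{-\eta t+2\sqrt{aq\eta t}}$ for all $t>0$, and $\log u(t)=-\eta t+2\sqrt{aq\eta t}+O(\log t)$ as $t\to\infty$.

The density of $\mu_a$ at $j>0$ is $\mathbb E\,u(j+X)$, where $X\ge0$ is the total size of the downward jumps. It is at least $e^{-a}u(j)$. It is at most $Ce^{-\eta j+2\sqrt{aq\eta j}}$, because $\sqrt{j+X}\le\sqrt j+\sqrt X$ and $-\eta X+2\sqrt{aq\eta X}$ is bounded above. The case $j<0$ is symmetric, so:

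$$V_a(j)\sim c_\pm\sqrt{|j|}\quad(j\to\pm\infty),\qquad c_\pm=2(\sqrt\beta-\sqrt a)\sqrt{q_\pm\eta_\pm}.$$

All conditions hold with $D=\Lambda^2$ and $\psi_a(y)=c_\pm\sqrt{|y|}$ on $\pm y>0$. Finally, $I(\psi_a)=\frac8{15\pi}(c_+^{-2}+c_-^{-2})$. Undoing the normalization of $\Sigma_2$ gives the stated constants in both parts. □

**Proof of Proposition 4.3.** Write $\bar F(t)=F(t,\infty)$. We use three standard facts about subexponential laws (Foss et al., 2013, Ch. 3): $\bar F(t+s)\sim\bar F(t)$ for fixed $s$; $\mu_a(t,\infty)\sim a\bar F(t)$; and adding an independent Gaussian variable does not change this asymptotic tail.

The unit vectors $x_t=\mathbf 1_{(t,\infty)}/\sqrt{\mathbb P(Y_T>t)}$ converge weakly to zero, so $\Pi_{\mathcal E}Lx_t\to0$ in norm. Since $J_2\ge0$:

$$\|Lx_t\|^2\ge\mathbb P(Z_2>-s)^2\,\frac{\mathbb P(Y_\tau>t+s)}{\mathbb P(Y_T>t)}\to\mathbb P(Z_2>-s)^2\,\frac\alpha\beta.$$

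Let $s\to\infty$. □

**Proof of Proposition 5.1.** Let $\varepsilon=\|Lx-P\|_{p_\alpha}$. We may assume $\varepsilon\le1$. All constants below are independent of $k$ and $P$.

*Reduction to one variable.* Lemma 3.1 with $a=\alpha/2$ gives $\|Gx-\mathcal UP\|_{p_a}\le C\varepsilon$, and $\mathcal UP$ has degree at most $k$. We have $Gx(y)=u(\gamma'y)$, where $u$ is the convolution of $(e^{t_0}-e^t)_+$ with $g_{\sigma^2}$ and $\sigma=|\gamma|$. The function $u$ is bounded and satisfies:

$$u''(t)-u'(t)=e^{t_0}g_{\sigma^2}(t-t_0). \tag{14}$$

Choose $z\in\operatorname{span}K$ with $\gamma'z=1$. As the jumps are two-sided, a short segment $[-\eta z,\eta z]$ is an admissible polytope in Lemma A.1. By (8) with $g=g_{\Sigma_1}$, for all $y\perp\gamma$ with $|y|\le1$:

$$p_a(y+tz)\ge e^{-W_0(t)},\qquad W_0(t)=C(2+|t|)\log(2+|t|).$$

By Fubini's theorem, one such $y$ gives a polynomial $P_1(t)=\mathcal UP(y+tz)$ with:

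$$\int(u-P_1)^2e^{-W_0}dt\le C\varepsilon^2. \tag{15}$$

*Growth in the complex plane.* By (15), $\int P_1^2e^{-W_0}\le C$. In particular, $P_1$ has bounded norm in $L^2[-1,1]$. Expanding it in Legendre polynomials gives $|P_1(t)|\le(C(2+|t|))^k$ for real $t$. Put $W(t)=\min\{W_0(t),\,2k\log(C(2+|t|))\}$. Then:

$$P_1^2e^{-W}\le P_1^2e^{-W_0}+1,\qquad\int\frac{W(t)}{1+t^2}dt\le C\log^2k,$$

where the second bound follows by splitting the integral at $|t|=k$.

For $\xi\ge1$ and real $s$, the Poisson kernel satisfies:

$$\omega(t)=\frac{\xi}{\pi((t-s)^2+\xi^2)}\le\min\Big\{1,\ \frac{\xi+s^2/\xi}{1+t^2}\Big\}.$$

We have $\log|P_1(s+i\xi)|\le\int\omega\log|P_1|$, since this holds for each linear factor. Jensen's inequality then gives:

$$\log|P_1(s+i\xi)|\le\tfrac12\int W\omega+\tfrac12\log\int P_1^2e^{-W}\omega\le C_1(\xi+s^2/\xi)\log^2k. \tag{16}$$

*A test function.* Let $\chi(t)=e^{i\xi t-t^2/2}$ and $\Theta=\chi''+\chi'$. Integration by parts and (14) yield:

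$$\Big|\int u\Theta\,dt\Big|=c_0\exp\Big(-\frac{\sigma^2\xi^2}{2(1+\sigma^2)}\Big), \tag{17}$$

with $c_0>0$ independent of $\xi$. On the other hand, $\Theta(s+i\xi)=(s^2-s-1)e^{-s^2/2-\xi^2/2}$. If $\xi\ge4C_1\log^2k$, shifting the contour and using (16) gives:

$$\Big|\int P_1\Theta\,dt\Big|\le C\exp\big(-\xi^2/2+C_1\xi\log^2k\big).$$

Take $\xi=C_2\log^2k$, with $C_2$ so large that this is at most half of (17) for all $k\ge2$. By Cauchy–Schwarz and (15):

$$\frac{c_0}2e^{-\xi^2/2}\le\Big|\int(u-P_1)\Theta\,dt\Big|\le C\varepsilon\Big(\int|\Theta|^2e^{W_0}dt\Big)^{1/2}\le C\varepsilon\,\xi^2.$$

Hence $\varepsilon\ge\exp(-C\log^4k)$. □
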